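# Lower Bounds for Maximum Entropy Correlated Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of computing maximum entropy correlated equilibria in two-player games with $m$ actions and payoffs from a fixed set of nine integers. Such games can encode any sparse system of linear equations in nonnegative variables, with $\pm1$ coefficients, of size $\Theta(m^2/\log m)$. This size is optimal. It follows that no high-accuracy algorithm runs in time $m^{4-\Omega(1)}$ unless sparse linear programs can be solved in truly subquadratic time. Unconditionally, we show that the two algorithms of Ortiz, Schapire and Kakade, started at zero in games without dominated actions, need $m^{\Theta(m^2)}$ rounds in the worst case to converge near the exact equilibrium.

## 1 Introduction

A game usually has many correlated equilibria, and maximizing entropy is a principled way to choose one. Ortiz, Schapire and Kakade [2006] showed that the maximum entropy $\epsilon$-correlated equilibrium is a Gibbs distribution. They gave two gradient-based algorithms that converge to it, both related to iterative scaling in statistical estimation. They left open how fast these algorithms converge, and whether the restriction to $\epsilon>0$ can be removed.

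The connection to iterative scaling suggests a further question. An equilibrium of a two-player game is an $m\times m$ table, and each incentive constraint involves a single row or a single column. Maximizing the entropy of a table with prescribed row and column sums is matrix scaling, which can be solved to high accuracy in almost linear time [Chen et al., 2022]. Can the same be done for correlated equilibria? There is reason for hope, because a player's constraints all come from one payoff matrix and so are nearly the same in every row.

Our main contribution is to show that this structure is universal. Any sparse linear system of size $N$, with $\pm1$ coefficients and nonnegative variables, can be written as the correlated equilibria of a game with only $O(\sqrt{N\log N})$ actions and bounded integer payoffs. Maximum entropy estimation under such constraints embeds as well, with a further logarithmic loss. A high-accuracy algorithm with running time $m^{4-\Omega(1)}$ would therefore solve sparse linear programs in truly subquadratic time.

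The same method gives tight answers for exact equilibria of two-player games with bounded integer payoffs. We construct a game whose only correlated equilibrium has entropy zero, while its $\epsilon$-correlated equilibria reach entropy $2\ln m-O(1)$ even for $\epsilon=m^{-\Omega(m^2)}$. On this game both algorithms, started at zero, need $m^{\Omega(m^2)}$ rounds however $\epsilon$ is chosen. Both exponents are optimal up to a constant factor.

## 2 Preliminaries

There are two players with $m$ actions each. This is a graphical game on a single edge, so it has tree-width one. We call a joint action a *cell*. When discussing player $i$ we list her action first, so that $M_i(j,k)$ is her payoff for playing $j$ against $k$. A game is *small* if its payoffs lie in $\{-5,\dots,3\}$.

Under a distribution $P$ on cells, the *regret* of player $i$ for the deviation $j\to j'$ is
$$\sum_k P(j,k)\bigl(M_i(j',k)-M_i(j,k)\bigr).$$
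An *$\epsilon$-correlated equilibrium ($\epsilon$-CE)* is a distribution with all regrets at most $\epsilon$, and a *CE* is a $0$-CE. We always take $\epsilon\in[0,1]$. Let $P^*_\epsilon$ be the $\epsilon$-CE of maximum entropy $H$ (the *ME $\epsilon$-CE*).

We recall the algorithms for a small game. Put $K=16m$ and $\epsilon'=\epsilon/K$. Let $A$ be the matrix for which $KAp$ is the vector of regrets under $p$, with zero rows deleted. Each column of $A$ has $\ell_1$ norm at most $1$, as Ortiz et al. require. They also assume that every row of $A$ has entries of both signs, and we call such a game *undominated*. For $\lambda\ge0$ let
$$p(\lambda)=\frac{\exp(-A^\top\lambda)}{Z(\lambda)},\qquad g(\lambda)=-\ln Z(\lambda)-\epsilon'\|\lambda\|_1,$$
where $Z$ normalizes $p$, and write $p^t=p(\lambda^t)$. Let $W_r^+$ and $W_r^-$ be the expectations under $p^t$ of the positive and negative parts of row $r$. Put $W_r=W_r^++W_r^-$ and $\nabla_r=W_r^+-W_r^--\epsilon'$. The algorithms set $\lambda^{t+1}=\lambda^t+\delta$, where
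$$\delta_r=\max\Bigl(-\lambda^t_r,\ \ln\frac{\sqrt{4W_r^+W_r^-+\epsilon'^2}-\epsilon'}{2W_r^-}\Bigr)\qquad\text{(logarithmic gradient)},$$
$$\delta_r=\max\bigl(-\lambda^t_r,\ -1,\ \nabla_r/(2W_r)\bigr)\qquad\text{(gradient ascent)}.$$

We write $d_{\rm TV}$ for total variation distance and $\mathbf 1_o$ for the point mass on a cell $o$. We use three standard facts [Cover and Thomas, 1991]. If $p^*$ maximizes entropy over a convex set containing $p$, then
$$2\,d_{\rm TV}(p,p^*)^2\le \mathrm{KL}(p\,\|\,p^*)\le H(p^*)-H(p).\tag{1}$$
If $p,q$ are distributions on cells with $\theta=\|p-q\|_1\le1/2$, then
$$|H(p)-H(q)|\le\theta\ln(m^2/\theta).\tag{2}$$
Finally, with $H_2$ the binary entropy, every cell $o$ satisfies
$$H(P)\le H_2(P(o))+2(1-P(o))\ln m.\tag{3}$$

A *sparse matrix of size $N$* is a matrix $C$ with entries in $\{-1,0,1\}$ and at most $N$ rows, columns and nonzero entries. In the *sparse feasibility problem* we are given $C$ and $\delta\in(0,1)$, and must distinguish two cases:

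- *Feasible:* some probability vector $y$ has $Cy=0$.
- *Infeasible:* every probability vector $y$ has $\|Cy\|_\infty>\delta$.

This is linear programming in a normal form. Slack variables, homogenization and binary expansion bring any program with polynomially bounded integer data and radius to this form. The loss is logarithmic in size and polynomial in accuracy (compare Ding et al. [2022]).

## 3 Related Work

Optimizing a linear function over the CE of a two-player game is a linear program with $m^2$ variables [Gilboa and Zemel, 1989]. General convex solvers such as that of Lee et al. [2019] handle the entropy objective. In the other direction, the classical reduction from linear programs to games [Dantzig, 1951] spends one action on each variable. It therefore yields only the hardness of programs with $O(m)$ variables, where ours have $\Theta(m^2/\log m)$. The NP-hardness results of Barman and Ligett [2015] concern succinct games with many players.

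Lehrer et al. [2011] realize every polytope as a set of CE payoffs. Our construction prescribes the equilibria themselves. It is closer in spirit to the universality of three-way transportation polytopes [De Loera and Onn, 2006] and to the reduction from linear programming to two-commodity flow [Ding et al., 2022]. We know of no truly subquadratic high-accuracy algorithm for sparse linear programs. Even for sparse linear equations, the recent bound of Kelner [2026] is quadratic.

The closest work on approximate versus exact CE is that of Wu et al. [2022]. With polynomially bounded integer payoffs, their games have an $\epsilon$-CE far from the unique CE at $\epsilon=m^{-\Theta(m)}$. We raise the exponent to the optimal order $m^2$, with constant payoffs. Large dual solutions are known to slow AdaBoost [Mukherjee et al., 2013] and to occur in general maximum entropy problems [Straszak and Vishnoi, 2019]. The conference version of Ortiz et al. [2007] also asserts convergence to the ME CE, so we claim only the number of rounds as new.

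We borrow several tools. Excluding cells by summing incentive constraints goes back to Nau and McCardle [1990]. Programming a fixed network by setting switches is the idea behind universal circuits [Valiant, 1976]. We also use the ill-conditioned matrices of Alon and Vu [1997], as Straszak and Vishnoi did.

## 4 Results

We state the results here. The constructions are in Section 5, and the remaining proofs are in the Appendix.

**Theorem 1.** *(Universality) Given a sparse matrix $C$ of size $N$, one can construct in expected time $\tilde O(N)$ a small game with $m=\Theta(\sqrt{N\log N})$ actions and a strict pure Nash equilibrium $o$. There is a linear map $\Phi$, from vectors $y$ to weights on the cells other than $o$, with the following properties.*

*(a) Each entry of $\Phi y$ is a (possibly empty) sum of distinct coordinates of $y$. Each $y_v$ is the entry at a known cell $e_v$, and at least $N$ entries equal $\sum_v y_v$.*

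*(b) The CE of the game are exactly the distributions*
$$\Phi y+(1-\|\Phi y\|_1)\mathbf 1_o\quad\text{with } y\ge0,\ Cy=0,\ \|\Phi y\|_1\le1 .$$

*(c) If $P$ is an $\epsilon$-CE and $y_v=P(e_v)$, then $\|Cy\|_\infty=O(m^2\epsilon)$ and $1-P(o)\le m^2\|y\|_1+O(m^4\epsilon)$.*

*For some $C$ of size $N$, any small game satisfying (a) and (b) has $m=\Omega(\sqrt{N\log N})$.*

The connection with statistical estimation can now be made into a reduction.

**Corollary 1.** *(Estimation) Let $C$ be a feasible sparse matrix of size $N$, let $y^*$ be the maximum entropy distribution with $Cy^*=0$, and let $\delta\in(0,1)$. There is a small game with $O(\sqrt N\log(N/\delta))$ actions in which some cells are labeled by coordinates of $y^*$. A cell drawn from its ME CE is labeled with probability at least $1/3$. Given that it is labeled, the distribution of its label is within $\delta$ of $y^*$ in total variation.*

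**Theorem 2.** *(Running Time) Let $a\ge2$. Suppose an algorithm, given a small game and $\epsilon>0$, does any one of the following in time $m^a\,\mathrm{polylog}(m/\epsilon)$:*

1. *It estimates $H(P^*_\epsilon)$ to within $\frac12\ln m$.*
2. *It draws one cell from a distribution within total variation distance $1/4$ of $P^*_\epsilon$.*
3. *It estimates the largest expected sum of payoffs in an $\epsilon$-CE to within $1/4$.*

*Then sparse feasibility can be solved in randomized time $N^{a/2}\,\mathrm{polylog}(N/\delta)$.*

Thus $a<4$ is impossible unless sparse feasibility has a truly subquadratic algorithm. The reduction uses $\epsilon=\delta/m^5$, which is inverse polynomial whenever $\delta$ is. The remaining results need no complexity assumption.

**Theorem 3.** *(Approximate versus Exact) There is a constant $\gamma>0$ such that the following hold for all large $m$.*

*(a) There is a small undominated game $\mathcal G_m$ whose only CE is a strict pure Nash equilibrium $o$. For every $\epsilon\ge m^{-\gamma m^2}$ it has $H(P^*_\epsilon)\ge2\ln m-O(1)$ and $P^*_\epsilon(o)=O(1/\log m)$.*

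*(b) In every small game, $d_{\rm TV}(P^*_\epsilon,P^*_0)\le m^{O(m^2)}\epsilon^{1/4}$.*

**Theorem 4.** *(Number of Rounds) Run either algorithm from $\lambda^0=0$ on a small undominated game.*

*(a) If $\epsilon>0$, then $\mathrm{KL}(P^*_\epsilon\,\|\,p^t)=O\bigl(m^2\ln^2m/(\epsilon^2t)\bigr)$.*

*(b) If $\epsilon=0$, then $\mathrm{KL}(P^*_0\,\|\,p^t)\le m^{O(m^2)}/\sqrt t$.*

*(c) On $\mathcal G_m$, for every $\epsilon\in[0,1]$, we have $d_{\rm TV}(p^t,P^*_0)\ge1-O(1/\log m)$ in all but at most $m^{12}$ of the first $m^{\gamma m^2}$ rounds.*

The worst-case number of rounds needed to come and stay within distance $1/2$ of the exact ME CE is therefore $m^{\Theta(m^2)}$. Part (a) follows from a standard argument, and we do not claim that it is tight.

## 5 Encoding Linear Systems in Games

### 5.1 Masked Systems

The rows of a game share their constraints, but each row can forbid its own set of cells. We first formalize this freedom. A *masked system* consists of the following data.

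- Each player has a set of *hubs* and a set of *wires*. Together they are her *live* actions.
- Some pairs of opposing live actions are *open* cells. No open cell consists of two wires.
- Each player has a set of *tests*, which are vectors with entries in $\{-1,0,1\}$ indexed by the opponent's live actions. They include the zero vector and a vector $\tau^*$ that equals $1$ on every opposing hub.

A *solution* is a nonnegative weighting $X$, supported on the open cells, such that
$$\sum_k\tau(k)X(j,k)\le0\tag{4}$$
for each player, each of her hubs $j$, and each of her tests $\tau$. We impose an equation by including both $\tau$ and $-\tau$.

In the associated game, a player's actions are her live actions, her tests, and a *default* action $0$. Her payoff against $k$ is as follows.

| Own action | Payoff against $k$ |
|---|---|
| hub $j$ | $0$ if $(j,k)$ is open, otherwise $-5$ |
| wire $j$ | $1$ if $(j,k)$ is open, otherwise $-5$ |
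| test $\tau$ | $\tau(k)$ if $k$ is live, otherwise $-1$ |
| default | $\tau^*(k)$ if $k$ is live, otherwise $0$ |

We equalize the numbers of actions by adding *idle* wires, which have no open cells and have coefficient zero in every test. The cell $o=(0,0)$ is a strict Nash equilibrium. Call a cell *bad* if it is neither open nor $o$.

**Lemma 1.** *The CE of this game are exactly the distributions $X+(1-\|X\|_1)\mathbf 1_o$ with $X$ a solution. In an $\epsilon$-CE, the bad cells have total probability at most $2m\epsilon$, and the restriction to open cells satisfies (4) to within $\epsilon$.*

*Proof.* Consider the deviation rule that replaces each hub by the zero test and each other action by the default. A player's gain from this rule is:

- $0$ at an open cell, or when she plays the default;
- at least $4$ when she plays a live action at a cell that is not open;
- at least $-2$ when she plays a test against a live action;
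- $1$ when she plays a test against any other action.

The two players' gains therefore sum to at least $1$ on bad cells and to $0$ elsewhere. The expectation of this sum is a sum of at most $2m$ regrets, which gives the bound $2m\epsilon$.

The regret for a deviation from a hub $j$ to a test $\tau$ is the left side of (4) plus nonnegative terms from cells that are not open. This proves the second claim. With $\epsilon=0$ it also shows that every CE has the stated form.

Conversely, take a distribution of that form. A player told to play the default faces the default. A player told to play a wire receives $1$, the largest payoff in the game. A player told to play a hub receives $0$. By (4), neither a test nor the default does better. Other hubs pay at most $0$, and a wire never pays more than the default. ∎

### 5.2 Routing

Call a homogeneous linear system *cubic* if its coefficients are $\pm1$, each equation contains one to three variables, and each variable occurs in one to three equations. An *incidence* is an occurrence of a variable in an equation.

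**Lemma 2.** *A cubic system with $n$ incidences can be converted, in expected time $\tilde O(n)$, into a masked system whose game has $\Theta(\sqrt{n\log n})$ actions. The open cells are partitioned into groups of equal size $\Theta(\log n)$, one for each incidence. Each group contains exactly one cell consisting of two hubs.*

*The solutions are exactly the weightings obtained from nonnegative solutions of the cubic system by writing each variable's value on all cells of its incidences. If (4) holds to within $\epsilon$, then the cells of each variable agree, and their values satisfy the cubic system, to within $O(\epsilon\log n)$.*

*Proof.* For a power of two $w=2^d$, put $h=wd$ and $q=\lceil4n/h\rceil$. Take the least $w\ge2$ with $w\ge72q$. Then $w^2d=\Theta(n)$ and $h=\Theta(\sqrt{n\log n})$. Each player has hubs $0,\dots,h-1$, so each residue class modulo $w$ contains $d$ of them.

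*Placement.* We place equations at hubs of player 1 and variables at hubs of player 2. Each incidence then joins two hubs, and we call that cell its *port*. We require two things:

(i) Each hub holds at most $q$ items.

(ii) Distinct incidences at the same hub lead to opposing hubs that differ modulo $w$.

Place the variables one at a time. At most $n/q\le h/4$ hubs are full. We also avoid the residues of previously placed variables that share an equation with the current one. This excludes at most $6d\le h/4$ hubs.

Next place the equations one at a time, again avoiding the full hubs. For each variable of the current equation, placed at hub $k$ say, we exclude two further sets of hubs:

- Hubs that already have an incidence leading to the residue class of $k$. That class has at most $3qd$ incidences, so there are at most $3qd$ such hubs.
- Hubs congruent to one already joined to $k$. Since $k$ has at most $3q$ incidences, there are at most $3qd$ of these too.

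The three variables exclude at most $18qd\le h/4$ hubs. At every step at least half the hubs are thus available, and we find one by random trials. The result satisfies (i) and (ii).

*Wires and tests.* The Beneš network is a layered directed graph with $2d+1$ layers of $w$ vertices and $O(wd)$ arcs. Any one-to-one assignment of inputs (the first layer) to outputs (the last layer) is realized by vertex-disjoint paths, which can be found in time $\tilde O(w)$ [Leighton, 1992, Section 3.2]. Add an *outlet* arc leaving each output. Each player's wires are the arcs of a copy of this network.

A player's tests refer to the opponent's copy. Regard each opposing hub $k$ as an arc entering input $k\bmod w$, and impose conservation of flow at every vertex. The sum of the conservation equations at the inputs serves as $\tau^*$.

Set aside $q$ disjoint blocks of $34$ outlets. On disjoint outlets within each block, impose one *gadget* of every type. For player 1, the types are the equations in one, two or three unknowns with coefficients $\pm1$. These use $2+8+24=34$ outlets. For player 2, the types say that one, two or three unknowns are all equal. There are $O(h)$ wires and tests in total.

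*Open cells.* Open every port. At a hub $j$, give each item its own block, which (i) allows, and select the gadget that matches the item. By (ii), the ports of $j$ enter distinct inputs. Route them along vertex-disjoint paths to the corresponding outlets of the selected gadgets. Open $(j,k)$ for exactly those wires $k$ that lie on these paths, including the outlets.

Each incidence now has its port and one path on each side, for $4d+3$ cells in all. Cells that are not open have weight zero. Conservation therefore says precisely that consecutive cells of an incidence are equal, and unused gadgets hold trivially. The selected gadgets of player 2 equate the incidences of each variable. Those of player 1 impose the equations. If each test holds to within $\epsilon$, the errors add over $O(d)$ steps.

Routing at all hubs and writing the payoffs take time $\tilde O(h^2)=\tilde O(n)$. ∎

*Proof of Theorem 1(a)–(c).* Add variables $s_1,\dots,s_N$ to the system $Cy=0$, with equations $s_1=\sum_vy_v$ and $s_{l+1}=s_l$. Replace each variable by one copy per occurrence, and join the copies by a path of equalities. In each nonzero equation, accumulate the positive terms one at a time in new partial-sum variables. Do the same for the negative terms, and equate the two totals, an empty total being zero.

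The result is a cubic system with $\Theta(N)$ incidences. Its nonnegative solutions correspond one-to-one to the vectors $y\ge0$ with $Cy=0$, and each of its variables equals a sum of distinct coordinates of $y$. Apply Lemmas 2 and 1, and let $e_v$ be a cell of the first copy of $y_v$. This gives (a) and (b).

In an $\epsilon$-CE, each cubic equation holds to within $O(\epsilon\log N)$. Add these errors along the paths of copies and partial sums, whose total length is $O(N)$. We get $\|Cy\|_\infty=O(\epsilon N\log N)=O(m^2\epsilon)$. In the same way, each open cell has probability within $O(m^2\epsilon)$ of its entry in $\Phi y$, and that entry is at most $\|y\|_1$. Summing over the open cells and adding the bad ones gives (c). ∎

The lower bound on $m$ is proved in Appendix 7.1.

### 5.3 An Ill-Conditioned Game

We now construct $\mathcal G_m$. One amplifier, with $\Theta(m)$ variables, multiplies its input by $m^{\Omega(m)}$. Since tests are shared, $\Theta(m)$ hubs can use the same amplifier in series.

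Alon and Vu [1997] proved that there are invertible $w\times w$ matrices $T$, with entries in $\{0,1\}$, for which the largest absolute value of an entry of $T^{-1}$ is $\Lambda=w^{(1/2+o(1))w}$. Let $e$ be the unit vector selecting the column of that entry. After negating and reordering columns of $T$, we may assume that $T^{-1}e\ge0$ and that its first coordinate is $\Lambda$.

*The chain.* The hubs are $1,\dots,2w$. The odd ones belong to player 1 and the even ones to player 2. The *class* of hub $\ell$ is $\lfloor\ell/2\rfloor\bmod2$, so hubs $\ell-1$ and $\ell+1$ have different classes. Each player has the wires
$$u_0,\ u_1,\ v_0,\ v_1,\quad z_1,\dots,z_w,\quad c_1,\dots,c_w,\quad x^+,\ x^-,\ b,\ f .$$
We use a wire's name for its weight at a given hub. Let $\pi_\nu$ be the total weight on opposing hubs of class $\nu$. Both players' tests impose
$$\pi_\nu=u_\nu+v_\nu\quad(\nu=0,1),\qquad Tz=(u_0+u_1+x^++x^--b)\,e,$$
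$$v_0+v_1+f=z_1+b,\qquad c_l=z_1+b\quad(l=1,\dots,w).$$
The sum of the two equations for $\pi_0$ and $\pi_1$ supplies $\tau^*$. Hub $\ell$ forms open cells with:

- hub $\ell-1$ and the wire $u_\nu$ of its class, or with $x^+$ and $x^-$ instead if $\ell=1$;
- hub $\ell+1$ and the wire $v_\nu$ of its class, or with $f$ instead if $\ell=2w$;
- all the $z_l$ if $\ell\le w$, or $b$ if $\ell>w$;
- all the $c_l$.

Any nonnegative weights on $(1,x^+)$ and $(1,x^-)$ extend to a unique solution. Call their sum $x$. Each of the first $w$ hubs multiplies its input by $\Lambda$, and each later hub passes its input on unchanged. No weight exceeds $\Lambda^wx$, and the $w^2$ cells $(\ell,c_l)$ with $\ell>w$ attain this value.

Let $Q$ be the solution of total weight one that splits $x$ equally. Every cell has probability at most $w^{-2}$ under $Q$, so
$$H(Q)\ge2\ln w,\qquad x\le\Lambda^{-w}.\tag{5}$$

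Form the game of Section 5.1, giving player 2 two extra idle wires. Call its $O(w)$ actions *basic*. Choose $w=\Theta(m)$ so that each player has at most $m/3$ of them. We add two more kinds of action.

*Decoys.* These serve only to remove dominance. Give each player $D$ decoys indexed by $\mathbb Z_D$, where $D\ge2m/3$ brings player 2 to exactly $m$ actions. Number each player's basic actions. Basic action $l$ has the *code* $\{l,l+2\}$, and decoy $l$ has the code $\{l+1,l+2\}$. As the only exception, player 2's wire $x^-$ takes the same code as $x^+$.

Every action earns $1$ against the two opposing decoys in its code. A basic action earns $0$ against all other decoys. A decoy earns $-5$ in all remaining cases.

*Tripwires.* Player 1 gets two last actions, $j^+$ and $j^-$. They pay her the same as hub $1$, except that
$$M_1(j^\pm,x^\pm)=3,\qquad M_1(j^\pm,x^\mp)=-1 .$$
Player 2's payoff against a tripwire is the same as against a test. This completes $\mathcal G_m$. All new cells are bad.

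**Lemma 3.** *The game $\mathcal G_m$ is small and undominated, and $o$ is a strict Nash equilibrium. Moreover:*

*(i) In any $\epsilon$-CE, the bad cells have total probability at most $2m\epsilon$.*

*(ii) The only CE is $\mathbf 1_o$.*

*(iii) Under $Q$, the regrets for $1\to j^+$ and $1\to j^-$ equal $x$. All other regrets are nonpositive.*

*Proof.* Since $D\ge5$, the codes are distinct except where we made them equal. If two actions have different codes, each beats the other against some decoy. Any two of $1,j^+,j^-$ beat each other against $x^+$ and $x^-$. Player 2's actions $x^+$ and $x^-$ have identical payoffs, so the deviations between them give zero rows. Hence the game is undominated. Every new action earns $-5$ against the default, so $o$ remains strict.

For (i), extend the deviation rule of Lemma 1 by sending the new actions to the default. We check that the two gains sum to at least $1$ on every new cell.

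- If a tripwire meets a live action, the gains are at least $-3$ and $4$.
- If a tripwire meets a test or the default, they are at least $5$ and $0$.
- If exactly one action is a decoy, they are at least $4$ and $-1$.
- Two opposing decoys cannot each lie in the other's code, because $D\ge5$. So one gain is at least $5$ and the other is at least $-1$.

For (ii), a CE has no bad cells by (i). The deviations from hubs to tests then show that its restriction to the open cells is a solution. The two tripwire regrets sum to $2P(1,x^+)+2P(1,x^-)$. Both weights must therefore vanish, and the whole solution vanishes with them.

For (iii), Lemma 1 covers deviations to basic actions. Decoys earn $-5$ on the support of $Q$. Tripwires earn at most $0$ there, except against $x^\pm$, which only hub $1$ meets. The regret for $1\to j^\pm$ is $3x/2-x/2=x$. ∎

## 6 A Distributed Interpretation

Ortiz et al. interpret their algorithms as a protocol in which the players send proposals to an arbiter, who combines them and announces the result. Theorem 4 counts the exchanges in that protocol. On $\mathcal G_m$, polynomially many exchanges produce announcements from which nobody can gain more than an inverse polynomial amount by deviating. Yet for $m^{\Omega(m^2)}$ exchanges, almost every announcement puts nearly all its mass on cells that no exact equilibrium uses.

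Theorem 3 applies to other learning rules as well. On $\mathcal G_m$, a guarantee that all regrets are at most $m^{-\gamma m^2}$ does not ensure that the unique equilibrium is ever played.

## 7 Appendix

### 7.1 Optimality in Theorem 1, and Proof of Corollary 1

- *Some matrices of size $N$ require $m=\Omega(\sqrt{N\log N})$.*

  Pf. Let $n=\lfloor N/15\rfloor$, and take disjoint sets $U,V$ of size $n$. For each $v\in V$ choose a five-element set $S_v\subseteq U$, and impose $y_u=y_v+y_{uv}$ for all $u\in S_v$. In a game satisfying (a) and (b), we have $u\in S_v$ if and only if every CE that is positive on $e_v$ is positive on $e_u$. The game and these $2n$ cells thus determine all the sets. Hence
  $$\sum_{m'\le m}9^{2m'^2}m'^{\,4n}\ge\binom n5^{n}=n^{5n}2^{-O(n)},$$
  where $m$ is the largest number of actions used. Either $m>n$, or this gives $m^2=\Omega(n\log n)$.

- *Corollary 1 holds.*

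  Pf. Start from the cubic system in the proof of Theorem 1. The first copy of each $y_v$ occurs in at most two equations. Attach to it a *ladder*
  $$u_{v,0}=y_v,\qquad u'_{v,l}=u_{v,l},\qquad u_{v,l+1}=u_{v,l}+u'_{v,l}\qquad(0\le l<B).$$
  The system remains cubic, and Lemma 2 gives $m^2=O(NB\log(NB))$. Label the cells of this ladder by $v$.

  For a feasible probability vector $y$, let $Q_y$ be the corresponding solution, normalized to total weight one. All incidences have equally many cells. Conditioned on the labeled cells, $Q_y$ is therefore the product of $y$ with a fixed distribution $\mu$. Before normalization, each unlabeled cell has weight at most $1$, and the labeled cells have total weight at least $2^B$. So the unlabeled cells have probability $\beta\le m^22^{-B}$.

  A suitable $B=O(\log(N/\delta))$ gives $\beta\le1/3$ and
  $$|H(Q_y)-H(y)-H(\mu)|\le H_2(\beta)+2\beta\ln m\le\delta^2 .$$
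  Every CE has the form $\alpha Q_y+(1-\alpha)\mathbf 1_o$, with entropy $H_2(\alpha)+\alpha H(Q_y)$. At the maximum, $y$ maximizes $H(Q_y)$ and $\alpha\ge1/2$. A cell is thus labeled with probability $\alpha(1-\beta)\ge1/3$. Also $H(y^*)-H(y)\le2\delta^2$, so $d_{\rm TV}(y,y^*)\le\delta$ by (1).

### 7.2 Proof of Theorem 2

We may assume $N$ is large. Build the game of Theorem 1 and set $\epsilon=\delta/m^5$.

- *In the infeasible case, every $\epsilon$-CE has $P(o)=1-O(1/m)$, entropy $o(1)$, and expected payoff sum $o(1)$.*

  Pf. By Theorem 1(c), $\delta\|y\|_1\le\|Cy\|_\infty=O(m^2\epsilon)$. So $\|y\|_1=O(m^{-3})$ and $1-P(o)=O(1/m)$. Now use (3) and the fact that both payoffs vanish at $o$.

- *In the feasible case, $H(P^*_\epsilon)\ge(2-o(1))\ln m$ and $P^*_\epsilon(o)=o(1)$. Some CE has expected payoff sum at least $2/3$.*

  Pf. Scale a feasible $y$ so that $\|\Phi y\|_1=1$. By Theorem 1(a), at least $N$ cells share the largest probability. This CE therefore has entropy at least $\ln N=(2-o(1))\ln m$, and so does $P_\epsilon^*$. Then (3) bounds $P^*_\epsilon(o)$. The payoff sum is $0$ at ports and $1$ at all other open cells, and ports carry at most a third of the mass of $\Phi y$.

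Each of the three outputs therefore distinguishes the cases with probability at least $3/4-o(1)$. Since $m^2=\Theta(N\log N)$, the running time is as claimed.

### 7.3 Proof of Theorem 3

By (5) and $w=\Theta(m)$, we have $x\le m^{-\gamma m^2}$ for some constant $\gamma>0$. By Lemma 3, $Q$ is an $\epsilon$-CE whenever $\epsilon\ge x$. Part (a) follows from Lemma 3(ii), (5) and (3).

For the upper bounds we use a sensitivity theorem of Cook et al. [1986], in the following form. Let $B$ be an integer matrix with $c$ columns whose subdeterminants are at most $\Delta$ in absolute value. If $\xi\ge0$ and $Bp\le\xi$ entrywise, then there is a vector $q$ with $Bq\le0$ and $\|p-q\|_\infty\le c\Delta\xi$. Put
$$\Gamma=Km^4(8m)^{m^2}=m^{O(m^2)} .$$

- *(Rounding) Let $p$ be a distribution with $Ap\le\eta$, where $0\le\Gamma\eta\le1/2$. There is a CE $q$ with $\|q-p\|_1\le2\Gamma\eta$. It vanishes on every cell where $p\le\eta$, and $(Aq)_r=0$ whenever $|(Ap)_r|\le\eta$.*

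  Pf. These conditions, together with $q\ge0$ and $KAq\le0$, form a homogeneous integer system. The vector $p$ violates it by at most $K\eta$. Its rows have Euclidean norm at most $8m$, so Hadamard's inequality gives $\Delta\le(8m)^{m^2}$. Hence there is a solution within $\Gamma\eta$ of $p$ in $\ell_1$. It is nonzero, and normalizing it at most doubles the distance.

- *Part (b) holds.*

  Pf. We may assume $\Gamma\epsilon\le1/4$. Rounding $P^*_\epsilon$ with $\eta=\epsilon$ gives a CE $q$ at $\ell_1$ distance $\theta\le2\Gamma\epsilon$. Since $P_0^*$ is an $\epsilon$-CE and $H(P_0^*)\ge H(q)$, (1) and (2) give
  $$2\,d_{\rm TV}(P^*_0,P^*_\epsilon)^2\le H(P^*_\epsilon)-H(q)\le\theta\ln(m^2/\theta)\le2m\sqrt\theta .$$

### 7.4 Proof of Theorem 4

Put $L=2\ln m$, so that $g(0)=-L$. Every distribution $q$ satisfies
$$\mathrm{KL}(q\,\|\,p(\lambda))=\ln Z(\lambda)-H(q)+\lambda\cdot Aq .\tag{6}$$
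Taking $q$ to be a CE shows that $\ln Z\ge0$ and $g\le0$. Let $G_t=g(\lambda^{t+1})-g(\lambda^t)$.

- *(Progress) For both algorithms, and every $\delta\ge-\lambda^t$ with $\|\delta\|_\infty\le1$,*
  $$G_t\ge\sum_r\bigl(\delta_r\nabla_r-W_r\delta_r^2\bigr).\tag{7}$$

  Pf. Ortiz et al. [2006, Section 7.2] show, by a convexity argument that does not use $\epsilon>0$, that
  $$g(\lambda^t+\delta)-g(\lambda^t)\ge-\sum_r\bigl[(e^{-\delta_r}-1)W_r^++(e^{\delta_r}-1)W_r^-+\epsilon'\delta_r\bigr].$$
  The logarithmic gradient step maximizes this bound over $\delta\ge-\lambda^t$. Since $e^s\le1+s+s^2$ for $|s|\le1$, the bound is at least the right side of (7). The gradient ascent step maximizes the right side of (7) over the stated range, because $\nabla_r/(2W_r)\le1/2$.

  In particular, $G_t\ge0$ and $\sum_tG_t\le L$.

- *Let $0<\eta\le1$, and call round $t$ $\eta$-quiet if $G_t\le\eta^2/4$. In such a round, $\nabla_r\le\eta$ for every $r$, and $\nabla_r<-\eta$ implies $\lambda^t_r\le\eta$.*

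  Pf. Otherwise apply (7) with $\delta_r=\pm\eta/2$ and all other coordinates zero. Since $W_r\le1$, this gives $G_t>\eta^2/4$.

- *Part (a) holds.*

  Pf. Let $\lambda^*$ maximize $g$, and put $R=L/\epsilon'$ and $E_t=g(\lambda^*)-g(\lambda^t)$. Since $\ln Z\ge0$, both $\lambda^*$ and $\lambda^t$ have $\ell_1$ norm at most $R$. Also $E_t\le L\le R$.

  Apply (7) with $\delta=s(\lambda^*-\lambda^t)$ and $s=E_t/(2R^2)$. Concavity of $g$ and $\sum_rW_r\le1$ give
  $$E_t-E_{t+1}\ge sE_t-s^2R^2=E_t^2/(4R^2).$$
  Hence $E_t\le4R^2/t$. Finally, $\mathrm{KL}(P^*_\epsilon\,\|\,p^t)\le E_t$ by Ortiz et al. [2006, Section 7.3].

- *If $\epsilon=0$, then $\mathrm{KL}(P^*_0\,\|\,p^t)\le14\,\Gamma^2\sqrt{L/t}$. This gives part (b).*

  Pf. By (6), $\mathrm{KL}(P^*_0\,\|\,p^t)\le\ln Z(\lambda^t)-H(P^*_0)$. The right side is nonincreasing in $t$ and at most $L$. This settles the case $t<16\Gamma^2L$.

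  Otherwise put $\eta=2\sqrt{L/t}$, so that $\Gamma\eta\le1/2$. Some round $s<t$ is $\eta$-quiet. Let $q$ be the CE obtained by rounding $p^s$. Treating the cells with $p^s\le\eta$ separately from the others,
  $$\mathrm{KL}(q\,\|\,p^s)\le\sum\frac{(q-p^s)^2}{p^s}\le2\Gamma\eta+\frac{(2\Gamma\eta)^2}{\eta}\le6\Gamma^2\eta .$$
  For every $r$, either $(Aq)_r=0$ or $\lambda^s_r\le\eta$. As $\|Aq\|_1\le1$, we get $\lambda^s\cdot Aq\ge-\eta$. Now (6) yields
  $$\ln Z(\lambda^t)\le\ln Z(\lambda^s)\le H(q)+7\Gamma^2\eta\le H(P^*_0)+7\Gamma^2\eta .$$

For the remaining statements the game is $\mathcal G_m$.

- *Each multiplier for $1\to j^\pm$ grows by at most $1$ per round.*

  Pf. Exchanging $j^+$ with $j^-$, and player 2's $x^+$ with $x^-$, is a symmetry of the game. Both algorithms preserve symmetry when started at zero, so $p^t(1,x^+)=p^t(1,x^-)$. The row of $A$ for $1\to j^\pm$ has entries $3/K$ and $-1/K$ at these two cells and is zero elsewhere. Thus $W^+=3W^-$ in every round. The logarithmic gradient step is at most $\frac12\ln3$, and the gradient ascent step is at most $1/2$.

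- *If $t\le m^{\gamma m^2}$, then $Z(\lambda^t)\ge w^2/e$.*

  Pf. Apply (6) to $Q$. By (5), Lemma 3(iii) and the previous statement,
  $$\ln Z(\lambda^t)\ge H(Q)-\lambda^t\cdot AQ\ge2\ln w-2tx/K\ge2\ln w-1 .$$

- *Part (c) holds when $\epsilon<m^{-4}$.*

  Pf. Put $\eta=m^{-5}$. All but at most $4L/\eta^2\le m^{12}$ rounds are $\eta$-quiet. Consider a quiet round $t\le m^{\gamma m^2}$. Its regrets are at most $\epsilon+K\eta\le17m^{-4}$. By Lemma 3(i), the bad cells have probability $O(m^{-3})$.

  Suppose $p^t(o)\ge m^{-2}$. A deviation from the default loses at least $1$ at $o$, and every other cell involving a default is bad. Each such deviation $r$ therefore has $\nabla_r\le-m^{-2}/(2K)<-\eta$, and so $\lambda^t_r\le\eta$. These are the only rows of $A$ that are nonzero at $o$. Hence
  $$p^t(o)\le e^\eta/Z(\lambda^t)\le e^2/w^2 .$$
  In either case $p^t(o)=O(m^{-2})$, while $P_0^*=\mathbf 1_o$.

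- *Part (c) holds when $\epsilon\ge m^{-4}$.*

  Pf. For $t\ge m^{12}$, part (a) and Pinsker's inequality give $d_{\rm TV}(p^t,P^*_\epsilon)=O(\log m/m)$. By Theorem 3(a), $p^t(o)=O(1/\log m)$. ∎
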